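# Confidence intervals based on regularized pseudoinverses: a short proof and a necessary correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boot and Nibbering (2017a) construct confidence intervals in high-dimensional regression from a scaled Moore-Penrose pseudoinverse, random least squares or ridge regression, followed by a lasso bias correction. Their main theorem asserts asymptotic unbiasedness and normality for every well-conditioned regressor covariance matrix. We show that the theorem is false in this generality, and give a short proof of a corrected version. The correction is one additional bias term, which vanishes for uncorrelated regressors. The proof removes one observation at a time and treats the three estimators together. We also determine the sharp order of correlation up to which the original conclusion holds. Beyond it, coverage can tend to zero, even with normal data and a single nonzero coefficient.

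**Keywords:** high-dimensional regression, confidence intervals, Moore-Penrose pseudoinverse, debiased lasso

**JEL codes:** C12, C13

## 1 Introduction

Macroeconomic regressions often contain more candidate variables than observations. Confidence intervals can then be built by combining the lasso (Tibshirani, 1996) with an approximate inverse of the sample covariance matrix. Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) find this inverse by solving one optimization problem per coefficient. Bühlmann (2013) uses a ridge inverse, and allows for the remaining bias with conservative p-values.

Boot and Nibbering (2017a), henceforth BN, propose three approximate inverses that need no optimization. Their Theorem 1, retained in the revision (Boot and Nibbering, 2017b), states that each yields an asymptotically unbiased and normal estimator. Their argument, the only one we know of, follows Fan and Lv (2008) and Wang and Leng (2016). It uses the matrix angular central Gaussian distribution, a decomposition of the Stiefel manifold, and a separate expansion for each regularized inverse.

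This theorem cannot be proved at its stated strength, because it is false. We prove what remains true, and show that the loss is unavoidable.

First, we derive the distribution of all three estimators for every well-conditioned covariance matrix. It contains a bias term that is absent from BN, and their conclusion holds exactly when this term is negligible. The proof rests on one observation. Deleting a row of the regressor matrix changes the projection onto its row space by $\omega\omega'$, where $\omega$ is a unit vector with small coordinates. This controls the diagonal and off-diagonal entries of the projection at once, and also gives the Lindeberg condition and the restricted eigenvalue bound for the lasso. No lemma of BN or of Wang and Leng is used.

Second, we give a sharp condition on the covariance matrix under which the extra term is negligible. Third, we show that no other bias correction can rescue the general statement. For the Toeplitz covariance matrix in BN's simulations and many regressors, their nominal 95% intervals have worst-case asymptotic coverage below 61%, however they are centered.

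The closest earlier work on the projection is Dereziński et al. (2020). They use the same rank-one update to approximate its mean by a matrix $t\Sigma(I+t\Sigma)^{-1}$, with $\Sigma$ the covariance matrix, when $\operatorname{tr}\Sigma/\|\Sigma\|$ is a fixed multiple, above one, of the sample size. Their formula already shows that the mean need not be close to diagonal. Our martingale decomposition over rows is standard in random matrix theory (Bai and Silverstein, 2010; Hachem et al., 2013). We are not aware of an earlier correction of BN's theorem.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The appendices contain all proofs.

## 2 Methods

### 2.1 General framework

Let $y=X\beta+\varepsilon$, where $X$ is $n\times p$ with columns $x_1,\dots,x_p$ and $p>n$. Write

$$G=XX',\qquad X^+=X'G^{-1},\qquad P=X^+X,\qquad \delta=\sqrt{(\log p)/n}.$$

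Given a $p\times n$ matrix $\tilde M$, put $M=D\tilde M$, where $D$ is diagonal with $D_{ii}=n/[\tilde MX]_{ii}$. For an initial estimator $\hat\beta$, the corrected estimator is $\hat\beta^c=\frac1nMy-(\frac1nMX-I)\hat\beta$. It satisfies

$$\sqrt n(\hat\beta^c-\beta)=W+\Delta,\qquad W=\frac{M\varepsilon}{\sqrt n},\qquad \Delta=\sqrt n\Big(\frac1nMX-I\Big)(\beta-\hat\beta).\tag{1}$$

With $\Omega=MM'/n$, error variance $\sigma^2$ and $z=\Phi^{-1}(1-\alpha/2)$, the interval for $\beta_i$ is

$$\hat\beta^c_i\pm z\sigma\sqrt{\Omega_{ii}/n}.\tag{2}$$

In this normalization, BN's theorem says that $W$ is approximately $N(0,\sigma^2\Omega)$ and that $\|\Delta\|_\infty=o_p(1)$, so that (2) is valid. We call this *the BN claim*.

### 2.2 The approximate inverses

The Moore-Penrose, random least squares and ridge choices of $\tilde M$ are

$$X^+,\qquad E_R\big[R(R'X'XR)^{-1}R'\big]X',\qquad (X'X+\gamma I)^{-1}X',$$

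where $R$ is $p\times k$ with independent standard normal entries. We allow any tuning parameters with

$$2\le n-k=O(n\delta),\qquad 0<\gamma=O(p\delta).\tag{3}$$

This includes the choices in both versions of BN.

## 3 Theoretical results

Limits are taken as $n\to\infty$, and $p$, $\Sigma$ and $\beta$ may depend on $n$. We write "w.h.p." for "with probability tending to one". The positive constants $c,C$ may change from line to line, but do not depend on $n$ or on any coordinate index. The relation $a\asymp b$ means $cb\le a\le Cb$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\max}$ is the largest absolute entry.

### 3.1 Assumptions

**Assumption 1** *We have $X=Z\Sigma^{1/2}$, where $Z$ has rank $n$ almost surely and $ZT\overset d=Z$ for every orthogonal $T$. For a constant $c_0>1$, we have $p\ge(1+1/c_0)n$, the eigenvalues of $\Sigma$ lie in $[1/c_0,c_0]$, and w.h.p. so do those of $ZZ'/p$.*

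**Assumption 2** *We have $\|\beta\|_0\le s$, where $1\le s=o(\sqrt n/\log p)$.*

**Assumption 3** *The errors are i.i.d. and independent of $X$, with mean zero and fixed variance $\sigma^2>0$. The variables $\varepsilon_1^2$ are uniformly integrable over $n$.*

These are the conditions under which BN argue. The bound on $p/n$ appears in their Theorem 2. The bound on $ZZ'$ is used in their equation (87) and is an explicit assumption in the revision, as are the scale of $\Sigma$ and the sparsity rate above. Assumption 3 covers their subexponential errors, and also any fixed error law with finite variance.

A standard normal $Z$ satisfies Assumption 1 whenever $p/n$ stays above a constant greater than one. Indeed, its singular values lie within $\sqrt n+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2010, Corollary 5.35).

By *the lasso* we mean any minimizer over $u$ of $\|y-Xu\|_2^2/(2n)+\lambda\|u\|_1$, where $\lambda=A\delta$ for a constant $A\ge10c_0\sigma$. We need not assume a compatibility condition.

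### 3.2 Distribution of the estimators

Let $K=E[P]$, and define the nonrandom matrix $B$ by

$$B_{ii}=0,\qquad B_{ij}=K_{ij}/K_{ii}\quad(i\ne j).$$

**Theorem 1** *Suppose Assumptions 1–3 and (3) hold. Let $\hat\beta$ be the lasso, or any estimator with $\|\hat\beta-\beta\|_1=O_p(s\delta)$. For each of the three approximate inverses:*

*(a) We have*
$$\sqrt n(\hat\beta^c-\beta)=W+\sqrt n\,B(\beta-\hat\beta)+r_n,\qquad \|r_n\|_\infty=O_p\Big(\frac{s\log p}{\sqrt n}\Big)=o_p(1).$$

*(b) W.h.p., $\Omega_{ii}\asymp1$ for all $i$. Along any sequence of indices $i$, $W_i/(\sigma\sqrt{\Omega_{ii}})\to_dN(0,1)$. For normal errors, $W\mid X\sim N(0,\sigma^2\Omega)$ exactly.*

*(c) If $\Sigma$ is diagonal, then $B=0$.*

The BN claim therefore holds if and only if $\sqrt n\|B(\beta-\hat\beta)\|_\infty=o_p(1)$. In that case (2) has asymptotic coverage $1-\alpha$, also when $\sigma$ is replaced by a consistent estimator.

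### 3.3 Approximate inverse accuracy

Theorem 1 follows from three bounds on $M$. The first says that $MX/n$ is close to $I+B$, where BN assert that it is close to $I$.

**Theorem 2** *Suppose Assumption 1 and (3) hold and $\delta\to0$. For each of the three approximate inverses, w.h.p.,*

$$\Big\|\frac1nMX-I-B\Big\|_{\max}\le C\delta,\qquad \Omega_{ii}\asymp1\ \text{ for all }i,\qquad \|M\|_{\max}\le C\sqrt{\log p}.$$

#### 3.3.1 Moore-Penrose pseudoinverse

Let $P_t$ be the orthogonal projection onto the span of all rows of $X$ except row $t$. Then

$$P=P_t+\omega_t\omega_t'$$

for a unit vector $\omega_t$, unique up to sign. Let $\kappa$ be the condition number of $\Sigma$.

**Lemma 1** *Suppose Assumption 1 holds and $\delta\le1/4$. Put $b=2\kappa/(p-n+1)$, so that $b\asymp1/p$. With probability at least $1-4/p$,*

$$\max_t\|\omega_t\|_\infty^2\le6b\log p,\qquad \|P-K\|_{\max}\le11\,bn\delta.$$

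#### 3.3.2 Random least squares and ridge regression

Both regularized inverses are small multiplicative perturbations of $X^+$.

**Lemma 2** *Suppose (3) holds and all eigenvalues of $G$ are $\asymp p$. Each of the three choices can be written as $\tilde M=X^+Q$, with $Q$ symmetric and $\|I-Q\|\le C\delta$.*

### 3.4 Coverage under correlated regressors

We measure the dependence between regressor $i$ and the others by

$$\rho_i=\Big(\sum_{j\ne i}\Sigma_{ij}^2\Big)^{1/2}.$$

**Theorem 3** *Under the conditions of Theorem 1, let $\hat\beta$ be the lasso. For each of the three approximate inverses:*

*(a) W.h.p., $|\Delta_i|\le C\rho_i\sqrt{s\log p}+Cs\log p/\sqrt n$ for all $i$.*

*(b) Let $\beta=e_2+\dots+e_{s+1}$, $v=\beta/\sqrt s$ and $0\le\rho\le1/4$, where $\rho$ may depend on $n$. Let the rows of $X$ be independent $N(0,\Sigma)$ with $\Sigma=I+\rho(e_1v'+ve_1')$. Then $\max_i\rho_i=\rho_1=\rho$, and w.h.p.*
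$$|\Delta_1|\ge c\rho\sqrt{s\log p}-Cs\log p/\sqrt n.$$

Thus the BN claim holds whenever

$$\max_i\rho_i=o\big(1/\sqrt{s\log p}\big),$$

and this order cannot be relaxed. For a single interval, the condition is needed only for the regressor concerned.

For a concrete counterexample, take $p=2n$, $s=1$, $\rho=1/4$ and normal errors. Only two regressors are correlated, and $\kappa=5/3$. W.h.p. $|\Delta_1|\ge c\sqrt{\log p}$, while $W_1$ and $\Omega_{11}$ are bounded in probability. The coverage of the interval for $\beta_1$ therefore tends to zero.

BN's proof fails at their equations (72)–(74). There the first coordinate of a normalized Gaussian vector is conditioned to be of order $\sqrt{n/p}$, about $\sqrt n$ times its usual size. The other coordinates are then bounded as if they were still centered, although the conditioning shifts those that are correlated with the first. In the example above, Lemmas 1 and 5 give $|P_{12}|\asymp n/p$ w.h.p. This also contradicts the off-diagonal bound of order $\sqrt n/p$ in Wang et al. (2015, Lemma 3).

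One might hope that cross-validation, or another initial estimator, avoids the problem. The next result rules this out, because the intervals can be too short for any center.

**Theorem 4** *Let $p=n^3$, let the errors be normal, and let the rows of $X$ be independent $N(0,\Sigma)$ with $\Sigma_{ij}=r^{|i-j|}$ for a fixed $0<r<1$. For each of the three approximate inverses under (3), and any estimator $\tilde\beta_1=\tilde\beta_1(X,y)$,*

$$\limsup_{n\to\infty}\ \inf_{\|\beta\|_0\le2}\ \Pr\Big(|\tilde\beta_1-\beta_1|\le z\sigma\sqrt{\Omega_{11}/n}\Big)\le2\Phi\big(z\sqrt{1-r^2}\big)-1.$$

For $r=0.9$ and $\alpha=0.05$, the right side is about $0.607$.

## 4 Conclusion

A leave-one-out argument gives the distribution of all three pseudoinverse estimators. They are asymptotically unbiased and normal when the regressors are uncorrelated, or correlated at an order below $1/\sqrt{s\log p}$. A bounded condition number alone does not suffice. For general designs one needs wider intervals, as in Bühlmann (2013), or an approximate inverse that adapts to the covariance matrix, as in Javanmard and Montanari (2014).

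## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer, second edition.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37:1705–1732.

Boot, T. and Nibbering, D. (2017a). Confidence intervals in high-dimensional regression based on regularized pseudoinverses. Manuscript, January 31, 2017.

Boot, T. and Nibbering, D. (2017b). Inference in high-dimensional linear regression models. arXiv:1703.03282, version dated June 7, 2017.

Bühlmann, P. (2013). Statistical significance in high-dimensional linear models. *Bernoulli*, 19:1212–1242.

Dereziński, M., Liang, F., Liao, Z., and Mahoney, M. W. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B*, 70:849–911.

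Hachem, W., Loubaton, P., Najim, J., and Vallet, P. (2013). On bilinear forms based on the resolvent of large random matrices. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49:36–63.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Marzetta, T. L., Tucci, G. H., and Simon, S. H. (2011). A random matrix-theoretic approach to handling singular covariance estimates. *IEEE Transactions on Information Theory*, 57:6256–6271.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B*, 58:267–288.

van de Geer, S. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3:1360–1392.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, 42:1166–1202.

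Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. *Journal of the Royal Statistical Society B*, 78:589–611.

Wang, X., Leng, C., and Dunson, D. B. (2015). On the consistency theory of high dimensional variable screening. arXiv:1502.06895.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B*, 76:217–242.

## A Properties of the regressor matrix

We record three consequences of Assumption 1.

**Reduction to normal rows.** Consider the row spaces of $Z$ without and with row $t$. The law of this nested pair of subspaces is orthogonally invariant. The orthogonal group acts transitively on such pairs, so there is only one invariant law. Multiplying both subspaces by $\Sigma^{1/2}$ shows that $(P_t,P)$ has the same law as it has for a standard normal $Z$.

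**Size of $K$.** Let $P_Z=Z'(ZZ')^{-1}Z$. As in BN, the bounds $\lambda_{\min}(\Sigma)ZZ'\preceq G\preceq\lambda_{\max}(\Sigma)ZZ'$ give

$$\frac{\Sigma^{1/2}P_Z\Sigma^{1/2}}{\lambda_{\max}(\Sigma)}\preceq P\preceq\frac{\Sigma^{1/2}P_Z\Sigma^{1/2}}{\lambda_{\min}(\Sigma)}.\tag{4}$$

The matrix $E[P_Z]$ is orthogonally invariant and has trace $n$, so it equals $(n/p)I$. Hence

$$\frac{n}{\kappa p}I\preceq K\preceq\frac{\kappa n}{p}I.\tag{5}$$

**Symmetry of $K$.** If an orthogonal $T$ commutes with $\Sigma$, then $XT\overset d=X$, so $T'KT=K$. Letting $T$ change the sign of one eigenvector shows that

$$K\text{ is diagonal in every orthonormal eigenbasis of }\Sigma.\tag{6}$$

This symmetry argument appears in Marzetta et al. (2011).

## B Auxiliary lemmas

**Lemma 3** *If $\theta$ is uniform on the unit sphere of $\mathbb R^d$, then $E(a'\theta)^{2q}\le q!\,(2\|a\|_2^2/d)^q$ for all $a\in\mathbb R^d$ and integers $q\ge0$. If a random variable $\xi$ satisfies $E\xi^{2q}\le q!\,b^q$ for all such $q$, then $\Pr(\xi^2>6b\log p)\le2p^{-3}$.*

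*Proof.* A standard normal vector $g$ has independent length and direction, so

$$E\theta_1^{2q}=\frac{Eg_1^{2q}}{E\|g\|_2^{2q}}\le\frac{(2q-1)!!}{d^q}\le q!\,(2/d)^q.$$

Rotation invariance gives the first statement. For the second, the exponential series gives $E\exp(\xi^2/(2b))\le2$, and Markov's inequality applies. ∎

The next lemma is the standard lasso argument (Bickel et al., 2009; van de Geer and Bühlmann, 2009). It is not needed for Theorem 1 if the $\ell_1$ rate of $\hat\beta$ is taken as given, as it is in BN.

**Lemma 4** *Under Assumptions 1–3, the lasso error $h=\beta-\hat\beta$ satisfies, w.h.p.,*

$$\|X'\varepsilon\|_\infty/n\le\lambda/2,\qquad \|h\|_2\le C\sqrt s\,\delta,\qquad \|h\|_1\le Cs\delta.$$

*Proof.* The vector $Z'\varepsilon$ is spherically symmetric, so $X'\varepsilon=\|Z'\varepsilon\|_2\,\Sigma^{1/2}\theta$ with $\theta$ uniform on the unit sphere of $\mathbb R^p$. W.h.p., $\|Z'\varepsilon\|_2^2\le2c_0\sigma^2np$ by Assumption 1 and the law of large numbers, and $\|\Sigma^{1/2}\theta\|_\infty^2\le12c_0(\log p)/p$ by Lemma 3. Thus $\|X'\varepsilon\|_\infty/n\le5c_0\sigma\delta\le\lambda/2$.

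Let $S$ be the support of $\beta$. Comparing the lasso objective at $\hat\beta$ and at $\beta$ now gives

$$\|Xh\|_2^2/n\le\lambda\big(3\|h_S\|_1-\|h_{S^c}\|_1\big)\le3\lambda\sqrt s\,\|h\|_2.$$

In particular, $\|h\|_1\le4\|h_S\|_1\le4\sqrt s\|h\|_2$. Since $X'X\succeq\lambda_{\min}(G)P$, Lemma 1 and (5) give, w.h.p.,

$$\frac{\|Xh\|_2^2}{n}\ge\frac{\lambda_{\min}(G)}{n}\big(h'Kh-\|P-K\|_{\max}\|h\|_1^2\big)\ge(c-Cs\delta)\|h\|_2^2.$$

As $s\delta\to0$, the two displays imply both error bounds. ∎

The last lemma is used only in Section 3.4.

**Lemma 5** *Under Assumption 1, $\|B'e_i\|_2\asymp\rho_i$ for all $i$.*

*Proof.* By (6), we can write $\Sigma=O\operatorname{diag}(\mu)O'$ and $K=O\operatorname{diag}(\nu)O'$ with $O$ orthogonal. Any matrix $F=O\operatorname{diag}(f)O'$ satisfies

$$\sum_{j\ne i}F_{ij}^2=[F^2]_{ii}-F_{ii}^2=\frac12\sum_{j,l}O_{ij}^2O_{il}^2(f_j-f_l)^2.$$

Since $K_{ii}\asymp n/p$, it suffices to show that $\nu_j-\nu_l\asymp(n/p)(\mu_j-\mu_l)$ whenever $\mu_j\ge\mu_l$. After rotating and relabeling, we may take $\Sigma$ diagonal and $(j,l)=(1,2)$. Then $\nu_1-\nu_2=E[P_{11}-P_{22}]$.

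Replace $\mu_1$ by $e^u$, and let $u$ increase from $\log\mu_2$ to $\log\mu_1$. The condition number stays at most $\kappa$. At the start, $E[P_{11}-P_{22}]=0$ by symmetry. From $dx_1/du=x_1/2$ and $dG/du=x_1x_1'$, we get

$$\frac{d}{du}(P_{11}-P_{22})=P_{11}(1-P_{11})+P_{12}^2.$$

Since $P_{12}^2\le P_{11}$, the mean of this derivative is at most $2\kappa n/p$ by (5).

For a lower bound, put $\zeta=[P_Z]_{11}$, which has the Beta$(n/2,(p-n)/2)$ law. Then $P_{11}\ge\zeta/\kappa$ by (4), and

$$1-P_{11}=\min_a\|\Sigma^{1/2}(\Sigma^{-1/2}e_1-Z'a)\|_2^2\ge(1-\zeta)/\kappa.$$

The mean of the derivative is therefore at least

$$\frac{E[\zeta(1-\zeta)]}{\kappa^2}=\frac{n(p-n)}{\kappa^2p(p+2)}\ge\frac{cn}{p}.$$

Integrate over $u$, and use $\log\mu_1-\log\mu_2\asymp\mu_1-\mu_2$. ∎

## C Proofs

### C.1 Proof of Lemma 1

By Appendix A, we may take the rows of $X$ to be independent $N(0,\Sigma)$ in each tail bound below.

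Condition on all rows except row $t$. Put $d=p-n+1$, let the $d$ columns of $U$ be an orthonormal basis of the kernel of $P_t$, and set $V=U'\Sigma U$. The component of row $t$ in this kernel is $UV^{1/2}g$ with $g\sim N(0,I_d)$. Hence

$$\omega_t=\pm\frac{UV^{1/2}\theta}{\|V^{1/2}\theta\|_2},\qquad\theta=g/\|g\|_2.$$

The denominator is at least $\lambda_{\min}(\Sigma)^{1/2}$, and each row of $UV^{1/2}$ has length at most $\lambda_{\max}(\Sigma)^{1/2}$. Lemma 3 gives

$$E\big[\omega_{ti}^{2q}\mid\text{all rows except row }t\big]\le q!\,b^q.\tag{7}$$

By Lemma 3 again and a union bound over $(t,i)$, the first inequality of Lemma 1 fails with probability at most $2/p$.

Let $E_t$ denote expectation given the first $t$ rows. Since $P_t$ does not involve row $t$, we have $(E_t-E_{t-1})P_t=0$. Therefore

$$P_{ij}-K_{ij}=\sum_{t=1}^nY_t,\qquad Y_t=(E_t-E_{t-1})[\omega_{ti}\omega_{tj}].$$

Jensen's inequality, Cauchy-Schwarz and (7) give

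$$E_{t-1}|Y_t|^q\le2^qE_{t-1}|\omega_{ti}\omega_{tj}|^q\le q!\,(2b)^q.$$

As $E_{t-1}Y_t=0$ and $\delta\le1/4$,

$$E_{t-1}e^{\pm\delta Y_t/b}\le1+\sum_{q\ge2}(2\delta)^q\le e^{8\delta^2}.$$

Iterating gives $E\exp\{\pm\delta(P_{ij}-K_{ij})/b\}\le e^{8n\delta^2}=p^8$. By Markov's inequality, $\Pr(|P_{ij}-K_{ij}|>11bn\delta)\le2p^{-3}$. A union bound over $(i,j)$ completes the proof. ∎

### C.2 Proof of Lemma 2

For the pseudoinverse, take $Q=I$. For ridge regression, $\tilde M=X'(G+\gamma I)^{-1}$. We take $Q=G(G+\gamma I)^{-1}$, which gives $\|I-Q\|\le\gamma/\lambda_{\min}(G)\le C\delta$.

For random least squares, fix $X$. The expectation defining $\tilde M$ exists because $k\le n-2$. The matrix $(I-P)R$ has mean zero and is independent of $XR$. We may therefore replace the leading $R$ in $\tilde M$ by $PR=X^+XR$. This gives $\tilde M=X^+Q$ with $Q=E_R[\Pi]$, where $\Pi$ is the orthogonal projection onto the column space of $XR$.

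Write $XR=G^{1/2}\Gamma$, where $\Gamma$ is $n\times k$ and standard normal. For any vector $u$,

$$u'(I-\Pi)u=\min_a\|u-G^{1/2}\Gamma a\|_2^2\le\lambda_{\max}(G)\min_a\|G^{-1/2}u-\Gamma a\|_2^2.$$

The column space of $\Gamma$ is uniformly distributed, so the last minimum has mean $(1-k/n)\,u'G^{-1}u$. Thus $0\preceq I-Q\preceq C(1-k/n)I$, and (3) applies. ∎

### C.3 Proof of Theorem 2

W.h.p., the bounds of Lemma 1 hold and all eigenvalues of $G$ are $\asymp p$. We work on this event. Let $a_i=G^{-1}x_i$ and $m_i=D_{ii}Qa_i$ be the $i$-th rows of $X^+$ and $M$.

Lemma 1 and (5) give $x_i'G^{-1}x_i=P_{ii}\asymp n/p$. Consequently,

$$\|x_i\|_2\asymp\sqrt n,\qquad\|a_i\|_2\asymp\sqrt n/p.$$

By Lemmas 1 and 2,

$$\big|[\tilde MX]_{ij}-K_{ij}\big|\le|P_{ij}-K_{ij}|+|a_i'(Q-I)x_j|\le C\delta n/p.$$

By (5), $K_{ii}\asymp n/p$ and $|K_{ij}|\le Cn/p$. Dividing by the diagonal entry therefore gives, uniformly in $i$ and $j$,

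$$\frac1n[MX]_{ij}=\frac{[\tilde MX]_{ij}}{[\tilde MX]_{ii}}=\frac{K_{ij}}{K_{ii}}+O(\delta).$$

This is the first bound. We also obtain $D_{ii}\asymp p$, so $\Omega_{ii}=D_{ii}^2\|Qa_i\|_2^2/n\asymp1$, which is the second.

For the third, note that $X^+e_t$ lies in the row space of $X$. Since $XX^+=I$, it is orthogonal to every row except row $t$. It is therefore a multiple of $\omega_t$, and its squared length is $[G^{-1}]_{tt}\le C/p$. Lemma 1 gives $\|X^+\|_{\max}\le C\sqrt{\log p}/p$. Hence

$$\|m_i\|_\infty\le D_{ii}\big(\|a_i\|_\infty+\|Q-I\|\,\|a_i\|_2\big)\le C\sqrt{\log p}.\qquad∎$$

### C.4 Proof of Theorem 1

The lasso has the required $\ell_1$ rate by Lemma 4. By (1) and Theorem 2, w.h.p.,

$$\|r_n\|_\infty\le\sqrt n\,\Big\|\frac1nMX-I-B\Big\|_{\max}\|\beta-\hat\beta\|_1\le C\sqrt{\log p}\,\|\beta-\hat\beta\|_1.\tag{8}$$

This proves (a). Part (c) follows from (6).

In (b), the bound on $\Omega_{ii}$ is part of Theorem 2. The statement for normal errors holds because $M$ depends only on $X$. For general errors, condition on any $X$ in the event of Theorem 2. Then $W_i/\sqrt{\Omega_{ii}}=w'\varepsilon$, where $w=m_i/\|m_i\|_2$ is a unit vector with $\|w\|_\infty\le C\delta$. For each $\eta>0$, Assumption 3 gives

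$$\sum_tE\big[w_t^2\varepsilon_t^2\,1\{|w_t\varepsilon_t|>\eta\}\mid X\big]\le E\big[\varepsilon_1^2\,1\{C\delta|\varepsilon_1|>\eta\}\big]\to0.$$

This is Lindeberg's condition, uniformly over $i$ and over such $X$. The conditional law of $w'\varepsilon$ thus tends uniformly to $N(0,\sigma^2)$, and averaging over $X$ completes the proof. ∎

### C.5 Proof of Theorem 3

Put $h=\beta-\hat\beta$. By (8) and Lemma 4, w.h.p.,

$$\|\Delta-\sqrt n\,Bh\|_\infty\le Cs\log p/\sqrt n.\tag{9}$$

Part (a) follows from $|e_i'Bh|\le\|B'e_i\|_2\|h\|_2$ and Lemmas 4 and 5.

For (b), the eigenvalues of $\Sigma$ are $1$ and $1\pm\rho$. We have $\rho_1=\rho$, $\rho_j=\rho/\sqrt s$ on the support of $\beta$, and $\rho_j=0$ otherwise. The vectors $e_1\pm v$ are eigenvectors of $\Sigma$, and hence of $K$ by (6). So $Ke_1$ lies in the span of $e_1$ and $v$, and $B'e_1$ is a multiple of $v$. Lemma 5 gives

$$|e_1'Bh|\ge c\rho\,|v'h|.\tag{10}$$

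We bound $v'h$ through the first-order conditions, which Javanmard and Montanari (2014) also use to study the bias of the lasso. With $\hat\Sigma=X'X/n$, they read

$$\hat\Sigma h=\lambda g-X'\varepsilon/n,\qquad\|g\|_\infty\le1,\qquad g_j=1\ \text{ if }\hat\beta_j>0.$$

By Lemma 4, w.h.p. $\|h\|_\infty<1$ and $\|X'\varepsilon\|_\infty/n\le\lambda/2$. Then $\hat\beta_j>0$ and $[\hat\Sigma h]_j\ge\lambda/2$ on the support of $\beta$, while $[\hat\Sigma h]_1\le3\lambda/2$. Therefore

$$(v-\rho e_1)'\hat\Sigma h\ge\sqrt s\,\lambda/2-3\lambda/8\ge\sqrt s\,\lambda/8.$$

Each entry of $\hat\Sigma-\Sigma$ is an average of $n$ independent centered variables with bounded subexponential norm. Bernstein's inequality (Vershynin, 2010, Corollary 5.17) gives $\Pr(|\hat\Sigma_{ij}-\Sigma_{ij}|>u)\le2e^{-cnu^2}$ for $0<u\le1$. Hence $\|\hat\Sigma-\Sigma\|_{\max}\le C\delta$ w.h.p.

Since $\Sigma(v-\rho e_1)=(1-\rho^2)v$ and $\|v-\rho e_1\|_1\le2\sqrt s$, we obtain

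$$(1-\rho^2)\,v'h\ge\sqrt s\,\lambda/8-C\sqrt s\,\delta\|h\|_1\ge c\sqrt s\,\delta$$

w.h.p., because $\|h\|_1\le Cs\delta\to0$. Together with (9) and (10), this proves (b). ∎

### C.6 Proof of Theorem 4

The eigenvalues of $\Sigma$ lie between $(1-r)/(1+r)$ and $(1+r)/(1-r)$, and $\operatorname{tr}\Sigma=p$. In the Frobenius norm,

$$E\|G/p-I\|_F^2=n(n+1)\operatorname{tr}(\Sigma^2)/p^2\to0.$$

By Lemma 2, the matrix $N=pQG^{-1}$ then satisfies $\|N-I\|=o_p(1)$. Since $m_1=nNx_1/(x_1'Nx_1)$,

$$\Omega_{11}=\frac{n\|Nx_1\|_2^2}{(x_1'Nx_1)^2}=\frac{n}{\|x_1\|_2^2}\big(1+o_p(1)\big)\to_p1.$$

We now use the classical least favorable submodel. Let $\beta=\tau(e_1-re_2)$, with $\tau\sim N(0,1)$ independent of $(X,\varepsilon)$. Then $y=\tau(x_1-rx_2)+\varepsilon$. Given $(X,y)$, the coefficient $\beta_1=\tau$ is normal with variance $\sigma^2/J$, where

$$J=\sigma^2+\|x_1-rx_2\|_2^2,\qquad J/n\to_p1-r^2.$$

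An interval of given length has the largest normal probability when it is centered at the mean. For any $\tilde\beta_1$, the coverage averaged over $\tau$ is therefore at most

$$E\Big[2\Phi\big(z\sqrt{\Omega_{11}J/n}\big)-1\Big]\longrightarrow2\Phi\big(z\sqrt{1-r^2}\big)-1,$$

by bounded convergence. The infimum of the coverage over $\|\beta\|_0\le2$ is no larger than this average. ∎
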